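\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{conda}{Condition $\mathbf A$}
\newtheorem*{condb}{Condition $\mathbf B$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Tempered Mean Field Variational Inference for High-Dimensional Gaussian Mixtures Separated by Their Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field variational Bayesian inference for a Gaussian mixture with unknown weights, means and covariances, given $N$ points in dimension $P$. We assume a fixed number of classes with comparable sizes, comparable covariances, boundedly separated means and quantitatively affinely independent moment matrices, and a weak conjugate prior. The largest Kullback--Leibler divergence $\Delta$ between classes must dominate both $\log N$ and $\tau=1+P^2/N$.

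At temperatures of order $\Delta$, we prove that the Curie--Weiss type free energy on Markov matrices proposed by Bahraini and Sadeghi is asymptotically exact. At any temperature $T\gg\tau$ that stays below an explicit threshold of order $\Delta$, repeated two-component fits from random partitions, followed by an untempered fit, find the number of classes and every label. Up to relabeling, the output is close in total variation to the exact posterior conditioned on having no small component. For two classes we determine the Curie temperature. When $\Delta$ is of order $P$, the tempered method needs only $N\gg P$, whereas the untempered two-component iteration stays at its random initial partition if $N\ll P^2/\log P$.
\end{abstract}
\textbf{keywords:} Gaussian mixture model, mean field variational inference, free energy, phase transition, deterministic annealing, global convergence

\section{Introduction}

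Mean field variational Bayesian inference (MFVBI) replaces a posterior distribution by a product measure, which it computes by updating one factor at a time. Its textbook application is the Gaussian mixture model (GMM) with unknown weights, means and covariance matrices \cite{attias,bishop}. Two questions about this application are basic. Where does the iteration go from an uninformed start? How does its limit compare with the posterior?

The existing answers are partial. In fixed dimension there are results on local convergence \cite{WT} and on the global optimizer \cite{PLH}. For the closely related EM algorithm, global convergence is known for two balanced components \cite{XHM,DTZ}, for over-parameterized fits of well separated mixtures \cite{ZXFD}, and at the population level on the line \cite{BB}. All of these take the covariance as known, while \cite{DS} treats spherical components with distant means. The guarantees of \cite{CZ,BKL} allow unknown covariance matrices but need an informative initial estimate.

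Bahraini and Sadeghi \cite{BS} approach both questions through statistical mechanics. They group the labelings of the data by the Markov matrix $A$ that records how the true classes are shared among the fitted components. Replacing the energy of each labeling by its mean, they obtain a free energy of Curie--Weiss type in the variable $A$, and they argue that a well chosen temperature makes MFVBI accurate. They note that their computation of the partition function is not rigorous. In fixed dimension the replacement is in fact invalid, because a labeling may depend on the data. Halving a Gaussian class by a hyperplane gains an energy of order $N$ over halving it at random, although $A$ is the same.

Our starting point is that in dimension $P$ such gains are only of order $1+P^2/N$ per data point, while classes with unequal covariances can differ by an energy of order $P$ per data point. Between these two scales there is a range of temperatures in which the picture of \cite{BS} is correct. In that range we can also follow the iteration from a random start.

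\paragraph{The model.}
Let $x_1,\dots,x_N\in\mathbb R^P$ be independent, with $x_n\sim\mathcal N(\tilde\mu_{\ell(n)},\tilde\Sigma_{\ell(n)})$. Here $\ell(n)\in\{1,\dots,K\}$ is the true class of $x_n$, and class $l$ contains $\tilde\pi_lN$ points. Put
\[
y_n=(x_n,1),\qquad S_l=\mathbb E\,y_ny_n^T\ \text{ for }\ell(n)=l,\qquad \bar S=\sum_l\tilde\pi_lS_l .
\]
For positive definite matrices let
\[
D(X\|Y)=\tfrac12\big[\tr(Y^{-1}X-I)-\log\det(Y^{-1}X)\big].
\]
Then $D(S_l\|S_j)$ is the Kullback--Leibler divergence between the laws of classes $l$ and $j$. The scales of the problem are
\[
\Delta=\max_{l,j}D(S_l\|S_j),\qquad \tau=1+\frac{P^2}{N},\qquad \eps=\sqrt{\tau/\Delta}.
\]

We fit $J$ components, $2\le J\le K$, with the usual conjugate prior. The weights are Dirichlet$(\alpha_0,\dots,\alpha_0)$. Independently for each $k$, the precision $\Lambda_k$ is Wishart$(\Psi_0^{-1},\nu_0)$, and $\mu_k\,|\,\Lambda_k\sim\mathcal N(\mu_0,(\kappa_0\Lambda_k)^{-1})$. Write $M_0=\diag(\Psi_0,0)+\kappa_0(\mu_0,1)(\mu_0,1)^T$.

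The numbers $K\ge2$ and $R$ are fixed, and all other parameters may vary as $N\to\infty$. We write $a\ll b$ for $a/b\to0$, and w.h.p.\ for ``with probability tending to one''.

\begin{conda}
\emph{(A1)} $\tilde\pi_l\ge1/R$ and $S_l\preceq RS_j$ for all $l,j$.

\emph{(A2)} $\|\bar S^{-1/2}(\sum_lc_lS_l)\bar S^{-1/2}\|_F^2\ge R^{-1}\Delta\sum_lc_l^2$ whenever $\sum_lc_l=0$.

\emph{(A3)} $0\prec M_0\preceq RP\bar S$, $\ P-1<\nu_0\le RP$, and $0<\alpha_0\le R$.
\end{conda}

\begin{condb}
$\Delta\gg\tau+\log N$.
\end{condb}

By (A1) the covariances are comparable and the means lie at bounded Mahalanobis distances, so it is the covariances that separate the classes. For $K=2$, (A2) follows from (A1) after enlarging $R$. Since (A1) gives $\Delta=O(P)$, Condition $\mathbf B$ implies $\log N\ll P\ll N$.

\paragraph{The iteration.}
An \emph{assignment} is an $N\times J$ matrix $r$ whose rows are probability vectors, and a \emph{labeling} is an assignment with entries in $\{0,1\}$. The true labeling is $\tilde z$. With $\xi=(\pi,\mu,\Lambda)$ and $\phi_{nk}(\xi)=\pi_k\,\mathcal N(x_n|\mu_k,\Lambda_k^{-1})$, one step of MFVBI at temperature $T=1/\beta$ is $r\mapsto G(r)$, where
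\begin{equation}\label{cavi}
q_r(d\xi)\propto\prod_{n,k}\phi_{nk}(\xi)^{r_{nk}}\,p(d\xi),\qquad
G(r)_{nk}\propto\exp\big(\beta\,\mathbb E_{q_r}\log\phi_{nk}\big).
\end{equation}
A \emph{solution} is a fixed point of $G$. At $T=1$ this is ordinary MFVBI. The temperature acts on the labels only, as in deterministic annealing \cite{rose,UN}; see also \cite{KWO}. In \cite{BS} the whole log-posterior is scaled, but the parameter factor is then replaced by a point mass, so that there too $\beta$ survives only in the label update.

Fix $0<\delta\le1/(4R)$, and call $r$ \emph{balanced} if every column sum is at least $\delta N$. The same restriction is made in \cite{BS}. The mean field free energy and the partition function are
\[
F(r)=-\frac\beta N\log\int\prod_{n,k}\phi_{nk}^{r_{nk}}\,p(d\xi)+\frac1N\sum_{n,k}r_{nk}\log r_{nk},\qquad
Z=\sum_{z\text{ balanced}}p(x,z)^\beta .
\]

Let $A(r)$ be the $J\times K$ Markov matrix whose entry $(k,l)$ is the average of $r_{nk}$ over class $l$. Let $\mathcal A$ be the set of the matrices $A(r)$ with $r$ balanced. For $A\in\mathcal A$ define
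\[
\mathfrak M_k(A)=\frac{\sum_l\tilde\pi_lA_{kl}S_l}{\sum_l\tilde\pi_lA_{kl}},\quad
\hat\Phi(A)=\sum_{k,l}\tilde\pi_lA_{kl}D(S_l\|\mathfrak M_k(A)),\quad
\psi(A)=\sum_{k,l}\tilde\pi_lA_{kl}\log A_{kl}.
\]
Finally, let $\mathfrak N(Y_1,\dots,Y_J)$ be the Markov matrix whose column $l$ is proportional to $(e^{-\beta D(S_l\|Y_k)})_k$. The first theorem establishes the reduction to Markov matrices.

\begin{introtheorem}\label{A}
Assume Conditions $\mathbf A$ and $\mathbf B$, and let $\Delta/T$ be bounded. There is a number $c_N$, depending on the data, such that w.h.p.\ both $-\frac1N\log Z$ and the minimum of $F$ over balanced assignments equal
\[
c_N+\min_{A\in\mathcal A}\big(\beta\hat\Phi(A)+\psi(A)\big)+o(1).
\]
Moreover, w.h.p.\ every balanced solution $r$, with $A=A(r)$, satisfies
\[
\frac1N\sum_{n,k}(r_{nk}-A_{k\ell(n)})^2=O(\eps^2),\qquad A=\mathfrak N(\mathfrak M(A))+O(\eps).
\]
\end{introtheorem}

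For $J=2$ we use the magnetizations $m_n=r_{n1}-r_{n2}$. To start from a \emph{random partition} means to draw independent fair signs $s_n$, and then to draw $m^0$ uniformly from the small cube
\[
Q_s=\{m\in[-1,1]^N:\ |m_n-s_n|\le1/N\text{ for all }n\}.
\]
The iterates are $m^{t+1}=G(m^t)$. When $K=2$, let $\tilde m\in\{\pm1\}^N$ be the true partition and put
\[
T_c=\tfrac12\tilde\pi_1\tilde\pi_2\,\big\|\bar S^{-1/2}(S_1-S_2)\bar S^{-1/2}\big\|_F^2 .
\]
This is the Curie temperature. It is of order $\Delta$.

\begin{introtheorem}\label{B}
Assume Conditions $\mathbf A$ and $\mathbf B$, let $K=J=2$, fix $\eta\in(0,1)$, and start from a random partition. The following hold w.h.p.
\begin{itemize}
\item[(i)] If $T\ge(1+\eta)T_c$, then $m^t\to0$ geometrically.
\item[(ii)] If $\tau\ll T\le(1-\eta)T_c$, then for every $t\ge C\log N$ the signs of $m^t$ agree with $\tilde m$ or with $-\tilde m$ at all but $O(\eps^2N)$ points.
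\item[(iii)] If $\tau\ll T\ll\Delta/\log N$, there are exactly three balanced solutions, $0$ and $\pm m^*$, and $\max_n|m_n^*-\tilde m_n|\le N^{-2}$. The iteration converges to $m^*$ or $-m^*$.
\item[(iv)] If $1\le T\ll\tau/\log N$, then $m^t\in Q_s$ for all $t$, and $F$ has at least $(1-o(1))2^N$ local minima.
\end{itemize}
\end{introtheorem}

For general $K$ we use the following procedure, which is not told $K$. Put $t_N=\lceil(\log N)^2\rceil$ and begin with $U=\{1,\dots,N\}$.
\begin{enumerate}
\item Run $t_N$ steps of \eqref{cavi} on the points of $U$, with $J=2$ and temperature $T$, from a fresh random partition.
\item If the root mean square of $m$ is at most $1/N$, keep $U$ as a group. Otherwise cut $U$ in two so as to minimize the within-part sum of squares of the numbers $\log(r_{n1}/r_{n2})$, and return to step 1 with each part. This cut is found by sorting.
\item When all groups are final, run $t_N$ steps of \eqref{cavi} on all the data at temperature $1$, with one component per group and starting from the groups. Call the result $\hat r$.
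\end{enumerate}
For a set $\mathcal K$ of at least two classes, let $\omega_l=\tilde\pi_l/\sum_{j\in\mathcal K}\tilde\pi_j$ and $S_{\mathcal K}=\sum_{l\in\mathcal K}\omega_lS_l$, and form the matrix
\begin{equation}\label{gram}
\Big(\tfrac12\sqrt{\omega_l\omega_j}\,\tr\big[S_{\mathcal K}^{-1}(S_l-S_{\mathcal K})S_{\mathcal K}^{-1}(S_j-S_{\mathcal K})\big]\Big)_{l,j\in\mathcal K}.
\end{equation}
Let $T_*$ be the least positive eigenvalue among all these matrices. It is of order $\Delta$, and it equals $T_c$ when $K=2$.

\begin{introtheorem}\label{C}
Assume Conditions $\mathbf A$ and $\mathbf B$, and let $\tau\ll T\le(1-\eta)T_*$ for a fixed $\eta\in(0,1)$. Then w.h.p.\ the procedure performs step 1 exactly $2K-1$ times and finds $K$ groups, and after a permutation of the components $\max_{n,k}|\hat r_{nk}-\tilde z_{nk}|\le N^{-2}$.
\end{introtheorem}

The output also quantifies uncertainty correctly, although the number of parameters grows like $P^2$ and may far exceed $N$.

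\begin{introtheorem}\label{D}
In the setting of Theorem \ref{C}, average the variational distribution $q_{\hat r}(d\xi)\prod_{n,k}\hat r_{nk}^{z_{nk}}$ over the permutations of the components. Its total variation distance from the exact, untempered posterior of $(\xi,z)$ in the $K$-component model, conditioned on $z$ being balanced, tends to zero in probability.
\end{introtheorem}

As an example, take centered classes of equal size. Let $\tilde\Sigma_l$ be the identity plus the projection onto the $l$-th of $K$ equal blocks of coordinates, and let $M_0=I$, $\nu_0=P$, $\alpha_0=1$. Then $\Delta\asymp P$. If $\log N\ll P\ll N$, any temperature with $1+P^2/N\ll T\ll P$ succeeds. For $K=2$ and $N\ll P^2/\log P$, ordinary MFVBI never changes a single label of the same initial partition.

To our knowledge, Theorem \ref{C} is the first guarantee from a random start for MFVBI with unknown, unequal covariance matrices in growing dimension. It is a result about this method: kernel spectral methods are already known to detect differences of covariance when $N\asymp P$ \cite{CB}. Part (iv) of Theorem \ref{B} is an analogue of the freezing of $k$-means found in \cite{SL,Led}, and a different high-dimensional failure of mean field inference appears in \cite{GJM}. Several tools are borrowed. The lift $x\mapsto(x,1)$ is used as in \cite{HS}, critical temperatures appear as eigenvalues in \cite{rose}, the volume bound for escaping a saddle follows \cite{jin}, and the local error count is in the style of \cite{LZ}.

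The main estimate is Proposition \ref{hess}. It compares the Hessian of the energy with a matrix of rank less than $K$, uniformly over balanced assignments. Section \ref{free} deduces Theorem \ref{A}. Sections \ref{two} and \ref{single} analyze the iteration, and Section \ref{main} proves the other theorems.

\section{Notation and the Mean Field Equations}

Conditions $\mathbf A$ and $\mathbf B$ are in force from now on. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $K,R,\delta,\eta$ and, in Theorem \ref{A}, on the bound for $\Delta/T$. We take $N$ large.

On $\mathbb R^N$ we use the \emph{normalized} inner product $\langle u,v\rangle=N^{-1}\sum_nu_nv_n$ and its norm $\|\cdot\|$. Gradients and Hessians consist of the ordinary partial derivatives. The columns of $r$ are $r_k$, and $\|r\|^2=\sum_k\|r_k\|^2$. A vector is \emph{class-constant} if its $n$-th entry depends only on $\ell(n)$. Let $\Pi_1$ be the orthogonal projection onto the class-constant vectors, and $\Pi$ the projection onto the subspace $V$ of those with mean zero.

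Let $d=P+1$. For $u\in[0,1]^N$ put
\[
N_u=\sum_nu_n,\qquad \nu=\nu_0+N_u,\qquad M(u)=M_0+\sum_nu_ny_ny_n^T,\qquad \hat S(u)=M(u)/\nu,
\]
and call $u$ balanced if $N_u\ge\delta N$. Define
\begin{align*}
L(u)&=-\tfrac\nu2\log\det M(u)+\gamma(N_u),\\
\gamma(t)&=\log\Gamma_P\big(\tfrac{\nu_0+t}2\big)+\tfrac{\nu_0+t-P}2\log(\kappa_0+t)+\log\Gamma(\alpha_0+t),
\end{align*}
where $\Gamma_P$ is the multivariate gamma function.

Weighting the data by $u$ changes the normal--Wishart parameters $(\nu_0,M_0)$ into $(\nu,M(u))$. The normalizing constant of that law is $(2\pi/\kappa)^{P/2}2^{\nu P/2}\Gamma_P(\nu/2)(\det\Psi)^{-\nu/2}$, where $\kappa=\kappa_0+N_u$ and $\det\Psi=\det M(u)/\kappa$. Together with the Dirichlet integral, this gives
\begin{equation}\label{collapse}
\log\int\prod_{n,k}\phi_{nk}^{r_{nk}}\,p(d\xi)=\sum_kL(r_k)+\text{const},\qquad
G(r)_{nk}\propto e^{\beta\,\partial_nL(r_k)} .
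\end{equation}
Up to an affine function of $N_u$, $L(u)$ is the logarithm of $\Gamma(\alpha_0+N_u)\int\prod_n\mathcal N(x_n|\mu,\Lambda^{-1})^{u_n}p(d\mu\,d\Lambda)$. Hence $L$ is convex, by H\"older's inequality.

Replacing $y_n$ by $\bar S^{-1/2}y_n$ and $M_0$ by $\bar S^{-1/2}M_0\bar S^{-1/2}$ adds an affine function of $N_u$ to $L$, which does not affect \eqref{collapse}. We make this replacement, so that
\[
R^{-1}I\preceq S_l\preceq RI,\qquad M_0\preceq RP\,I.
\]
If the spectra of $X$ and $Y$ lie in $[c,C]$, then $D(X\|Y)\asymp\|X-Y\|_F^2$. With (A2) this yields
\begin{equation}\label{indep}
\Big\|\sum_lc_lS_l\Big\|_F^2\asymp\Delta\sum_lc_l^2\qquad\text{whenever }\sum_lc_l=0 .
\end{equation}

\section{Convexity and Curvature of the Energy}

Apart from Section \ref{single}, we use the randomness of the data only through the following property.

\begin{definition}
A labeled sample of size $N$ is \emph{regular} if each of its classes has at least $N/(2R)$ points and
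\begin{align}
\Big\|\frac1N\sum_nv_n\big(y_ny_n^T-S_{\ell(n)}\big)\Big\|_F&\le C\sqrt\tau\,\|v\|&&\text{for all }v\in\mathbb R^N,\label{E1}\\
cI\preceq\frac1N\sum_nu_ny_ny_n^T&\preceq CI&&\text{for all balanced }u.\label{E2}
\end{align}
\end{definition}

\begin{lemma}\label{reg}
W.h.p.\ the data are regular, and \eqref{E2} holds for all $u\in[0,1]^N$ with $N_u\ge\delta^2N$.
\end{lemma}

The proof is in the Appendix. We work on this event throughout.

The averaged counterparts of $\hat S$ and $L$ are
\[
S(u)=\frac1{N_u}\sum_nu_nS_{\ell(n)},\qquad \bar L(u)=-\frac{N_u}2\log\det S(u).
\]
Writing $S=S(u)$ and differentiating, we find
\begin{align}
\partial_n\bar L(u)&=-D(S_{\ell(n)}\|S)-\tfrac12\log\det S_{\ell(n)},\label{gradbar}\\
\partial_n\partial_{n'}\bar L(u)&=\frac1{2N_u}\tr\big[S^{-1}(S_{\ell(n)}-S)S^{-1}(S_{\ell(n')}-S)\big].\label{hessbar}
\end{align}
For balanced $u,u'$, the difference $S(u)-S(u')$ is $O(\|\Pi_1(u-u')\|)$ in operator norm and $O(\sqrt\Delta\|\Pi_1(u-u')\|)$ in Frobenius norm. Therefore
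\begin{equation}\label{entries}
|\partial_n\partial_{n'}\bar L(u)|\le\frac{C\Delta}N,\qquad
|\partial_n\partial_{n'}\bar L(u)-\partial_n\partial_{n'}\bar L(u')|\le\frac{C\Delta}N\|\Pi_1(u-u')\| .
\end{equation}

\begin{proposition}\label{hess}
For a regular sample and every balanced $u$,
\begin{equation}\label{compare}
\|\hat S(u)-S(u)\|_F\le C\sqrt\tau,\qquad \|\nabla^2L(u)-\nabla^2\bar L(u)\|_\op\le C\eps\Delta .
\end{equation}
Moreover, for $v\in\mathbb R^N$ and $\bar X=N^{-1}\sum_nv_n(S_{\ell(n)}-S(u))$,
\begin{equation}\label{upper}
0\le\langle v,\nabla^2L(u)v\rangle\le C\|\bar X\|_F^2+C\tau\|v\|^2\le C\Delta\|v\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $\hat S=\hat S(u)$ and $S=S(u)$. By \eqref{E2} and $P\ll N$, the spectrum of $\hat S$ lies in $[c,C]$. We have
\[
\nu(\hat S-S)=M_0-\nu_0S+\sum_nu_n(y_ny_n^T-S_{\ell(n)}).
\]
The first two terms have Frobenius norm $O(P^{3/2})=O(N\sqrt\tau)$, so \eqref{E1} gives the first bound.

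Put $b(t)=\gamma'(t)-\frac d2\log(\nu_0+t)$. Since $(\log\Gamma)''(x)=x^{-1}+O(x^{-2})$, for $\delta N\le t\le N$ we have
\begin{equation}\label{b}
b'(t)=\frac12\sum_{i=1}^P\frac1{\nu_0+t+1-i}-\frac{P+1}{2(\nu_0+t)}+O\Big(\frac1N\Big)=O\Big(\frac\tau N\Big).
\end{equation}
Let $X=N^{-1}\sum_nv_n(y_ny_n^T-\hat S)$, $Y=\hat S^{-1}X$ and $\bar Y=S^{-1}\bar X$. Differentiating twice and completing the square gives
\begin{equation}\label{square}
\langle v,\nabla^2L(u)v\rangle=\frac N{2\nu}\tr Y^2+Nb'(N_u)\langle v,\one\rangle^2,\qquad
\langle v,\nabla^2\bar L(u)v\rangle=\frac N{2N_u}\tr\bar Y^2 .
\end{equation}
By \eqref{E1} and the first bound, $\|X-\bar X\|_F\le C\sqrt\tau\|v\|$. Also $\|\bar X\|_F\le C\sqrt\Delta\|v\|$. This proves \eqref{upper}.

The operator norm of $\bar X$ is only $O(\|v\|)$. Hence
\[
\|Y-\bar Y\|_F\le\|\hat S^{-1}\|_\op\|X-\bar X\|_F+\|\hat S^{-1}-S^{-1}\|_F\|\bar X\|_\op\le C\sqrt\tau\|v\|,
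\]
and
\[
|\tr Y^2-\tr\bar Y^2|\le\|Y-\bar Y\|_F\|Y+\bar Y\|_F\le C\sqrt{\tau\Delta}\,\|v\|^2=C\eps\Delta\|v\|^2 .
\]
The prefactors in \eqref{square} differ by $O(P/N)$, which is $O(\eps)$ because $\Delta=O(P)$. The term with $b'$ is $O(\tau\|v\|^2)$. Both Hessians are symmetric, so the second bound in \eqref{compare} follows.
\end{proof}

\section{Free Energy on Markov Matrices}\label{free}

Expand $L-\bar L$ to first order at the vector $\one/J$, and sum over the columns of a balanced assignment $r$. The linear terms cancel, because $\sum_kr_k=\one$. The remainders are $O(\eps\Delta N)$ by \eqref{compare}. The definitions give
\[
\frac1N\sum_k\bar L(r_k)=-\hat\Phi(A(r))-\frac12\sum_l\tilde\pi_l\log\det S_l .
\]
Consequently, uniformly over balanced $r$,
\begin{equation}\label{energy}
\frac1N\sum_kL(r_k)=\text{const}-\hat\Phi(A(r))+O(\eps\Delta).
\end{equation}
Thus the energy may be replaced by its mean, even for labelings that depend on the data.

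\begin{proof}[Proof of Theorem \ref{A}]
By Stirling's formula, each attainable matrix $A$ comes from $\exp(-N\psi(A)+O(\log N))$ labelings. There are polynomially many attainable matrices. Since $\delta<1/J$, those in $\mathcal A$ become dense in $\mathcal A$: mix slightly with the uniform matrix and round. The function $\beta\hat\Phi$ has a bounded Lipschitz constant, by \eqref{gradbar} and $\beta\Delta=O(1)$. Hence \eqref{collapse} and \eqref{energy} give the formula for $Z$.

By Jensen's inequality, $N^{-1}\sum r_{nk}\log r_{nk}\ge\psi(A(r))$, with equality when the columns of $r$ are class-constant. This gives the formula for $\min F$, with the same $c_N$.

Integrating \eqref{compare} along a segment, we get
\[
\big\|[\nabla L(r_k)-\nabla L(r_j)]-[\nabla\bar L(r_k)-\nabla\bar L(r_j)]\big\|\le C\eps\Delta .
\]
Each row of $G(r)$ is a Lipschitz function of $\beta$ times these differences. By \eqref{gradbar}, $G(r)$ is therefore within $O(\eps)$ of the class-constant assignment with matrix $\mathfrak N(\mathfrak M(A(r)))$. When $r=G(r)$, applying $\Pi_1$ and $I-\Pi_1$ to the columns gives the last two claims.
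\end{proof}

\section{The Iteration with Two Components}\label{two}

In this section $J=2$, and the sample is any regular sample whose classes form a nonempty subset of the original ones. The symbols $N$, $V$, $\Pi$ and $\bar S=S(\one)$ refer to this sample. We assume $T\gg\tau$.

Put $r_\pm=(\one\pm m)/2$ and
\[
E(m)=L(r_+)+L(r_-),\qquad \bar E(m)=\bar L(r_+)+\bar L(r_-).
\]
Both functions are convex and even. By \eqref{collapse},
\begin{equation}\label{CW}
G(m)=\tanh(\beta\nabla E(m)),\qquad F(m)-F(0)=-\frac\beta N\big(E(m)-E(0)\big)+\iota(m),
\end{equation}
where the entropy term satisfies $0\le\iota(m)\le\|m\|^2$. For balanced $m$, \eqref{compare} gives
\begin{equation}\label{EE}
\|\nabla E(m)-\nabla\bar E(m)\|\le C\eps\Delta\|m\|,\qquad E(m)-E(0)=\bar E(m)-\bar E(0)+O(\eps\Delta N).
\end{equation}

Replacing $E$ by its tangent plane at $m$ gives an upper bound for $F$ which is exact at $m$ and minimal at $G(m)$. Its values at these two points differ by the mean Kullback--Leibler divergence between the rows of the two assignments. Pinsker's inequality therefore yields
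\begin{equation}\label{descent}
F(G(m))\le F(m)-\tfrac12\|G(m)-m\|^2 .
\end{equation}

\subsection{One Step}

Suppose that there are at least two classes. Call a class-constant vector $g$ \emph{two-sided} if $\max g\ge c\|g\|$ and $\min g\le-c\|g\|$. Every vector in $V$ is two-sided, since the class proportions are bounded below.

\begin{lemma}\label{reduced}
For balanced $m$, the vector $\nabla\bar E(m)$ is two-sided, and
\[
\|\nabla\bar E(m)\|\asymp\Delta\|\Pi m\|,\qquad \bar E(m)-\bar E(0)\asymp N\Delta\|\Pi m\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\bar m=\langle m,\one\rangle$, $S_\pm=S(r_\pm)$ and $W=N^{-1}\sum_n(\Pi m)_nS_{\ell(n)}$. Then $S_\pm-\bar S=\pm W/(1\pm\bar m)$, and $\|W\|_F\asymp\sqrt\Delta\|\Pi m\|$ by \eqref{indep}. The last claim follows from
\[
\bar E(m)-\bar E(0)=N_{r_+}D(S_+\|\bar S)+N_{r_-}D(S_-\|\bar S).
\]

By \eqref{gradbar}, the vector $g=\nabla\bar E(m)$ has entries $\frac12[D(S_{\ell(n)}\|S_-)-D(S_{\ell(n)}\|S_+)]$. On the convex hull of the $S_j$, the gradient of $D(S_l\|\cdot)$ has Frobenius norm $O(\sqrt\Delta)$. Hence $\|g\|_\infty\le C\Delta\|\Pi m\|$.

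The entry $g_n$ is an affine function of $S_{\ell(n)}$. So the averages of $g$ with weights $r_+$ and $r_-$ are
\[
\tfrac12D(S_+\|S_-)\qquad\text{and}\qquad-\tfrac12D(S_-\|S_+).
\]
They have opposite signs and size $\asymp\Delta\|\Pi m\|^2$. Their difference equals $2\langle\Pi g,\Pi m\rangle/(1-\bar m^2)$, whence $\|\Pi g\|\ge c\Delta\|\Pi m\|$. The mean of $g$ lies between them and is $O(\Delta\|\Pi m\|^2)$.

If $\|\Pi m\|$ is below a small constant, this mean is negligible beside $\Pi g$, so $g$ is two-sided. Otherwise the two averages themselves show that $g$ is two-sided.
\end{proof}

The next lemma says that a step which does not strongly contract $m$ must separate two true classes.

\begin{lemma}\label{step}
Fix $\rho>0$ and let $m$ be balanced. For large $N$, $G(m)$ is balanced. If $\|G(m)\|\ge\rho\|m\|$, then
\[
\|\Pi G(m)\|\ge c\min\{1,\beta\|\nabla E(m)\|\}\ge c\|G(m)\| .
\]
\end{lemma}

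\begin{proof}
We may assume $m\ne0$. Let $h=\beta\nabla E(m)$ and $\lambda=(T/\tau)^{1/4}\to\infty$. We first find a two-sided $g$ with
\begin{equation}\label{hg}
\|h-g\|\le C\lambda^{-1}(\|m\|+\|g\|).
\end{equation}
If $\|\Pi m\|\ge\lambda\eps\|m\|$, take $g=\beta\nabla\bar E(m)$ and use \eqref{EE} and Lemma \ref{reduced}.

Otherwise take $g=\Pi h$, and let $H_t=\nabla^2E(tm)$ for $0\le t\le1$. For $v\perp V$ and $u=(\one\pm tm)/2$, the matrix $\bar X$ in \eqref{upper} equals $\langle v,\one\rangle(\bar S-S(u))$. Its Frobenius norm is at most $C\sqrt\Delta\|\Pi m\|\|v\|\le C\lambda\sqrt\tau\|v\|$. Thus
\[
\langle v,H_tv\rangle\le C\lambda^2\tau\|v\|^2\qquad(v\perp V).
\]
Splitting $m$ into $\Pi m$ and $m-\Pi m$, and using $\|H_t\|_\op\le C\Delta$, we also get $\langle m,H_tm\rangle\le C\lambda^2\tau\|m\|^2$. Since $H_t\succeq0$, the Cauchy--Schwarz inequality gives $\|(I-\Pi)H_tm\|\le C\lambda^2\tau\|m\|$. Integrating in $t$ proves \eqref{hg}, because $\beta\lambda^2\tau=\lambda^{-2}$.

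Now suppose $\|G(m)\|\ge\rho\|m\|$. Then $\|m\|\le\|h\|/\rho$, so \eqref{hg} gives $\|h-g\|=o(\|g\|)$. Consider the class on which $g$ takes its maximum $a\asymp\|g\|$. If $a\le1$, the mean of $\tanh h_n$ over this class is at least $\tanh a-o(a)$. If $a>1$, then $h_n\ge\frac12$ at all but $o(N)$ of its points. In both cases the mean is at least $c\min\{1,\|h\|\}$. In the same way, the mean over some other class is at most $-c\min\{1,\|h\|\}$.

This proves the inequality. It also shows that each component receives at least half of some class, so $G(m)$ is balanced. Taking $\rho=\frac12$, it remains to check balance when $\|G(m)\|<\frac12$, and then both column sums exceed $N/4$.
\end{proof}

\subsection{Escape from the Symmetric Solution}

Let $H=\nabla^2\bar E(0)$. By \eqref{hessbar}, $H=\Pi H\Pi$, and the eigenvalues of $H$ on $V$ are the positive eigenvalues of \eqref{gram} for the classes and proportions of the sample. Denote the least and the greatest by $T_-$ and $T_+$. By \eqref{indep}, both are of order $\Delta$.

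\begin{proposition}\label{escape}
Start from a random partition. The following hold with probability $1-o(1)$ over the start, uniformly over regular samples.
\begin{itemize}
\item[(a)] If there is one class, or if $T\ge(1+\eta)T_+$, then $\|m^t\|\le(1-c)^t$ for all $t$.
\item[(b)] If there are at least two classes and $T\le(1-\eta)T_-$, then $m^t$ is balanced and $\|\Pi m^t\|\ge c$ for all $t\ge C\log N$.
\end{itemize}
\end{proposition}

\begin{proof}
W.h.p.\ $\|\Pi_1m\|=o(1)$ on all of $Q_s$, and we fix such an $s$. If there is one class, \eqref{upper} gives $\|G(m)\|\le C\beta\tau\|m\|\le\frac12\|m\|$ for balanced $m$, which proves (a). Assume from now on that there are at least two classes. All iterates are then balanced, by Lemma \ref{step}. By \eqref{EE} and Lemma \ref{reduced},
\begin{equation}\label{first}
\|m^1\|\le C\beta\Delta(\|\Pi m^0\|+\eps)=o(\beta\Delta).
\end{equation}

Let $\rho\le\frac12$ be a small constant and $\Omega=\{m\in[-1,1]^N:\|\Pi_1m\|\le\rho\}$. On this convex set, \eqref{entries} and \eqref{compare} give $\|\nabla^2E-H\|_\op\le C\rho\Delta$, with $C$ independent of $\rho$. If $T\ge(1+\eta)T_+$ and $\rho$ is small, then $\|G(m)\|\le(1-c)\|m\|$ on $\Omega$. Together with \eqref{first}, this proves (a).

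We turn to (b). Let $m,m'\in\Omega$ satisfy $\|G(m)\|,\|G(m')\|\le\rho$, and put $v=m-m'$. We claim that
\begin{equation}\label{linear}
\|G(m)-G(m')-\beta Hv\|\le C\rho\beta\Delta\|v\| .
\end{equation}
By the mean value theorem, $G(m)_n-G(m')_n=\theta_n\beta(\partial_nE(m)-\partial_nE(m'))$, where $\theta_n\in[0,1]$ and $1-\theta_n\le|G(m)_n|+|G(m')_n|$. So $\|\one-\theta\|\le2\rho$. Also $\|Hv\|_\infty\le C\Delta\|v\|$ by \eqref{entries}. These two bounds and the bound on $\nabla^2E-H$ give \eqref{linear}.

\emph{Step 1: the iteration leaves the ball of radius $\rho$.}
We have $\beta T_-\ge1+\eta$ and $T_-\asymp\Delta$. For small $\rho$, \eqref{linear} thus has the following consequence. If $\|(I-\Pi)v\|\le\|\Pi v\|$, then $v'=G(m)-G(m')$ satisfies the same inequality, and $\|\Pi v'\|\ge(1+\eta/2)\|\Pi v\|$.

Let $\mathcal W_t$ be the set of $m^0\in Q_s$ with $\|m^j\|\le\rho$ for $1\le j\le t$. Fix a direction in $V$. By the expansion just proved, every line in this direction meets $\mathcal W_t$ in a set of Euclidean diameter at most $\sqrt N(1+\eta/2)^{-t}$. The projection of a cube of side $a$ onto a hyperplane has volume at most $\sqrt Na^{N-1}$. Fubini's theorem, with $a=1/N$, gives
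\[
\operatorname{vol}(\mathcal W_t)/\operatorname{vol}(Q_s)\le N^2(1+\eta/2)^{-t}.
\]
Hence w.h.p.\ the first time $\sigma\ge1$ with $\|m^\sigma\|>\rho$ is at most $C\log N$.

\emph{Step 2: the free energy drops.}
We show that
\begin{equation}\label{drop}
F(m^\sigma)\le F(0)-c\beta\Delta .
\end{equation}
Lemma \ref{step} applies to $m^{\sigma-1}$ and gives $\|\Pi m^\sigma\|\ge c\rho$. By \eqref{CW}, \eqref{EE} and Lemma \ref{reduced}, $F(m^\sigma)-F(0)\le1-c_1\beta\Delta$ for some constant $c_1>0$. This proves \eqref{drop} if $\beta\Delta\ge2/c_1$.

If $\beta\Delta<2/c_1$, repeat Step 1 with $\rho$ so small that the right side of \eqref{linear} is at most $\frac\eta2\|v\|$. Now $\|G(m)\|\le C\|m\|$ for balanced $m$, and $\|m^1\|=o(1)$ by \eqref{first}. Hence $\sigma\ge3$ and $\|m^{\sigma-2}\|\ge\rho/C^2$. All eigenvalues of $\beta H-I$ have modulus at least $\eta$. So \eqref{linear}, with $m=m^{\sigma-2}$ and $m'=0$, gives
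\[
\|m^{\sigma-1}-m^{\sigma-2}\|\ge\tfrac\eta2\|m^{\sigma-2}\|\ge c .
\]
Since $E\ge E(0)$, we have $F(m^1)\le F(0)+o(1)$. Now \eqref{descent} gives \eqref{drop}.

\emph{Step 3: the iteration cannot return.}
For $t\ge\sigma$, \eqref{descent}, \eqref{drop} and $\iota\ge0$ imply $E(m^t)-E(0)\ge cN\Delta$. By \eqref{EE} and Lemma \ref{reduced}, $\|\Pi m^t\|\ge c$.
\end{proof}

\subsection{Cutting the Sample}

\begin{lemma}\label{cut}
Let $m$ be balanced with $\|\Pi m\|\ge c$. Consider a cut that minimizes the within-part sum of squares of the numbers $\partial_nE(m)$. It differs in $O(\eps^2N)$ points from a partition into two nonempty unions of classes.
\end{lemma}

\begin{proof}
Put $h=\nabla E(m)/\Delta$ and $g=\nabla\bar E(m)/\Delta$. Then $g$ is bounded and class-constant, $\max g-\min g\ge c$, and $\|h-g\|\le C\eps$. An optimal cut sends each $h_n$ to a nearest part mean, so it is a threshold cut at the midpoint $\theta$ of the two means. By Chebyshev's inequality, it suffices to show that $\theta$ has values of $g$ on both sides and stays at distance at least $c$ from all of them.

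Suppose that this fails along a sequence. Pass to a subsequence on which the class proportions, the values of $g$, and the fractions of each class in each part converge. The limit is an optimal division of a nonconstant, finitely supported law into two parts, where atoms may be shared. Both parts have positive mass and their means are distinct, since otherwise the cost would be the full variance.

Any mass in a part is strictly nearer to the mean of that part than to the other mean. Indeed, if it were not, moving it to the other part and recomputing the means would strictly lower the cost. So the limiting midpoint avoids all atoms and has atoms on both sides, a contradiction.
\end{proof}

\section{The Field at a Single Data Point}\label{single}

We return to the full Gaussian sample. For $\ell(n)=l$ we can write $y_n=a+B\zeta$, with $\zeta$ standard Gaussian and $aa^T+BB^T=S_l\preceq RI$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{V} and the Gaussian tail bound give, for every fixed symmetric $\Theta$ and $t>0$,
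\begin{equation}\label{HW}
\mathbb P\Big(|y_n^T\Theta y_n-\tr S_l\Theta|>C\big(\|\Theta\|_F\sqrt t+\|\Theta\|_\op t\big)\Big)\le4e^{-t}.
\end{equation}
In particular, w.h.p.\ $y_n^Ty_n\asymp P$ for all $n$.

With $b$ as in \eqref{b},
\[
\partial_nL(u)=-\tfrac12y_n^T\hat S(u)^{-1}y_n-\tfrac12\log\det\hat S(u)+b(N_u).
\]
Put $f_l(u)=b(N_u)-D(S_l\|\hat S(u))$. Suppose that for each $n$ we are given boundedly many pairs $u,u'$ of balanced vectors, independent of the data, with $u_n=u_n'=0$. Then $\Theta=\hat S(u)^{-1}-\hat S(u')^{-1}$ is independent of $y_n$. Apply \eqref{HW} conditionally with $t=2\log N$, and bound the norms of $\Theta$ by \eqref{E2} and \eqref{compare}. W.h.p., for all $n$ and all the given pairs,
\begin{equation}\label{cavity}
\begin{split}
\partial_nL(u)-\partial_nL(u')={}&f_{\ell(n)}(u)-f_{\ell(n)}(u')\\
&+O\Big(\big(\|S(u)-S(u')\|_F+\sqrt\tau\big)\sqrt{\log N}+\log N\Big).
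\end{split}
\end{equation}

\subsection{Near the True Labeling}

Let $J=K$, let $e_n$ be the $n$-th coordinate vector, and let $l=\ell(n)\ne k$. Take $u=\tilde z_l-e_n$ and $u'=\tilde z_k$, so that $S(u)=S_l$ and $S(u')=S_k$. By \eqref{compare} and \eqref{b}, $f_l(u)-f_l(u')\ge c\Delta-C\tau$. The error in \eqref{cavity} is $o(\Delta)$ by Condition $\mathbf B$, and convexity gives $\partial_nL(\tilde z_l)\ge\partial_nL(u)$. Hence there is $c_0>0$ such that w.h.p.
\begin{equation}\label{margin}
\partial_nL(\tilde z_{\ell(n)})-\partial_nL(\tilde z_k)\ge c_0\Delta\qquad\text{for all }n\text{ and all }k\ne\ell(n).
\end{equation}

\begin{proposition}\label{local}
Let $J=K$ and $T\ll\Delta/\log N$. There is a constant $\rho_0>0$ such that w.h.p.\ the ball $\|r-\tilde z\|\le\rho_0$ contains exactly one solution. From any point of this ball the iteration converges to that solution, and it stays within $N^{-3}$ of $\tilde z$ after $C\log N$ steps.
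\end{proposition}

\begin{proof}
For small $\rho_0$ the ball consists of balanced assignments. By \eqref{entries} and \eqref{compare},
\[
\nabla L(r_k)-\nabla L(\tilde z_k)=g_k+v_k,\qquad \|g_k\|_\infty\le C\Delta\|r-\tilde z\|,\quad \|v_k\|\le C\eps\Delta\|r-\tilde z\| .
\]
Choose $\rho_0$ so that $\|g_k\|_\infty\le c_0\Delta/8$. At most $C\eps^2N\|r-\tilde z\|^2$ indices $n$ have $|(v_k)_n|>c_0\Delta/8$ for some $k$. At every other index, half of the margin \eqref{margin} survives. Therefore
\[
\|G(r)-\tilde z\|\le C\eps\|r-\tilde z\|+Ce^{-c_0\beta\Delta/2}\le\tfrac12\|r-\tilde z\|+N^{-4}.
\]
So the iterates enter the invariant ball of radius $N^{-3}$ within $C\log N$ steps. On that ball no index is exceptional, and the derivative of $G$ has norm at most $C\beta\Delta e^{-c_0\beta\Delta/2}=o(1)$. The contraction principle finishes the proof.
\end{proof}

\subsection{Near a Random Labeling}

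At low temperature each point is held in place by its own contribution to the fitted covariance.

\begin{proposition}\label{frozen}
Let $J=2$ and $1\le T\ll\tau/\log N$. W.h.p.\ over the data and the random signs $s$, we have $\|G(m)-s\|_\infty<1/N$ for all $m\in Q_s$.
\end{proposition}

\begin{proof}
Here $\tau\gg\log N$, so $\tau\asymp P^2/N$. Fix $n$, let $l=\ell(n)$, and let $u_\pm$ be the vectors $(\one\pm s)/2$ with the $n$-th entry set to zero. W.h.p.\ $\|\Pi_1s\|\le\sqrt{\log N/N}$. Then $u_\pm$ are balanced and $\|S(u_+)-S(u_-)\|_F\le C\sqrt\tau$. By \eqref{cavity},
\[
\partial_nL(u_+)-\partial_nL(u_-)=\varphi_n(s)+o(\tau),\qquad \varphi_n(s)=f_l(u_+)-f_l(u_-).
\]

To bound $\varphi_n$, condition on the data. The matrix $\partial_j\hat S=(y_jy_j^T-\hat S)/\nu$ has trace norm $O(P/N)$, and the gradient of $D(S_l\|\cdot)$ at $\hat S$ has bounded operator norm. With \eqref{b}, this gives $|\partial_jf_l|\le CP/N$ on balanced vectors. So $\varphi_n$ is odd and $(CP/N)$-Lipschitz for the Hamming distance on $\{s:|\langle s,\one\rangle|\le\frac12\}$. Extend it to all sign vectors with the same Lipschitz constant, and take the odd part of the extension. This has mean zero, so the bounded differences inequality bounds the probability that its modulus exceeds $t$ by $2e^{-ct^2/\tau}$. Thus w.h.p.\ $\max_n|\varphi_n(s)|\le C\sqrt{\tau\log N}=o(\tau)$.

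On the other hand, \eqref{square} with $v=e_n$ shows that for balanced $u$,
\[
\partial_n^2L(u)\ge\frac{(y_n^T\hat S(u)^{-1}y_n-1)^2}{2\nu}-\frac{C\tau}N\ge c\tau .
\]
If $s_n=1$, then
\[
2\partial_nE(s)=\partial_nL(u_++e_n)-\partial_nL(u_-)\ge c\tau-o(\tau).
\]
The case $s_n=-1$ is symmetric, so $s_n\partial_nE(s)\ge c\tau$ for all $n$.

A point $m\in Q_s$ lies within Euclidean distance $N^{-1/2}$ of $s$. By \eqref{upper}, moving to it changes each $\partial_nE$ by at most $C\Delta/\sqrt N=O(\sqrt\tau)$. Hence $|G(m)_n-s_n|\le2e^{-c\beta\tau}<1/N$.
\end{proof}

\section{Proofs of the Main Theorems}\label{main}

\begin{proof}[Proof of Theorem \ref{B}]
For two classes $T_-=T_+=T_c$, so (i) is Proposition \ref{escape}(a).

Let $m$ be balanced with $\|\Pi m\|\ge c$. By Lemma \ref{reduced}, $\nabla\bar E(m)$ has opposite signs on the two classes and modulus at least $c\Delta$. By \eqref{EE}, for one choice of sign,
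\begin{equation}\label{signs}
\pm\tilde m_n\,\partial_nE(m)\ge c\Delta\qquad\text{for all but }O(\eps^2N)\text{ indices }n .
\end{equation}
Together with Proposition \ref{escape}(b), this proves (ii).

In (iii) we have $\beta\Delta\to\infty$, so \eqref{signs} places $G(m)$ within $o(1)$ of $\pm\tilde m$. Proposition \ref{local} and the oddness of $G$ then give the solutions $\pm m^*$ and the convergence of the iteration. Now let $m\ne0$ be any balanced solution. Lemma \ref{step} gives $\|\Pi m\|\ge c\|m\|$. Hence $\|\nabla E(m)\|\ge c\Delta\|m\|$, by \eqref{EE} and Lemma \ref{reduced}. Using Lemma \ref{step} again,
\[
\|m\|\ge\|\Pi m\|\ge c\min\{1,\beta\Delta\|m\|\}.
\]
As $\beta\Delta\to\infty$, the minimum must be $1$. So \eqref{signs} applies, $m=G(m)$ is within $o(1)$ of $\pm\tilde m$, and $m=\pm m^*$.

For (iv), Proposition \ref{frozen} shows that the iterates stay in $Q_s$. By Markov's inequality, w.h.p.\ the data are such that its conclusion holds for $(1-o(1))2^N$ sign vectors. For each of them, a minimizer of $F$ on $Q_s$ is a solution, by \eqref{descent}. It therefore satisfies $\|m-s\|_\infty<1/N$, and so it is a local minimum of $F$ on $[-1,1]^N$. The cubes $Q_s$ are disjoint.
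\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
We show by induction that every set $U$ met in step 1 differs in $O(\eps^2N)$ points from the union of a nonempty set $\mathcal K$ of classes. This holds at the start.

Given such a $U$, relabel those of its points that belong to classes outside $\mathcal K$, placing them in an arbitrary class of $\mathcal K$. The iteration does not see the labels, so it is unaffected. By the Cauchy--Schwarz inequality, relabeling $O(\eps^2N)$ points changes the left side of \eqref{E1} by at most
\[
C\sqrt\Delta\,\eps\|v\|=C\sqrt\tau\|v\| .
\]
Since $|U|\ge\delta N$, Lemma \ref{reg} shows that the relabeled sample on $U$ is regular, with larger constants. This is true although $U$ depends on the data, because \eqref{E1} and \eqref{E2} hold for all vectors at once. The class proportions in $U$ are $\omega_l+o(1)$. So, if $|\mathcal K|\ge2$, then $T\le(1-\eta/2)T_-$ for this sample.

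The new random partition is independent of everything before it, so Proposition \ref{escape} applies. If $|\mathcal K|=1$, then $\|m^{t_N}\|\le1/N$ and $U$ is kept. If $|\mathcal K|\ge2$, then $\|m^{t_N}\|\ge c$ and $U$ is cut. The numbers used for the cut are $2\beta\partial_nE(m^{t_N-1})$. By Lemma \ref{cut}, the two parts satisfy the induction hypothesis for two nonempty sets that partition $\mathcal K$.

Hence there are $K-1$ cuts and $K$ final groups, and the constants are enlarged only boundedly often. After a permutation, the groups give a labeling within $O(\eps)$ of $\tilde z$. Proposition \ref{local} applies at temperature $1$, by Condition $\mathbf B$. It gives $\|\hat r-\tilde z\|\le N^{-3}$, which implies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{D}]
Permute the components so that $\|\hat r-\tilde z\|\le N^{-3}$. The variational law of $z$ then gives mass $1-o(1)$ to $\tilde z$. The measures $q_r$ form an exponential family with natural parameter $r$ and log-normalizer \eqref{collapse}. By \eqref{upper},
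\[
D_{KL}(q_{\tilde z}\|q_{\hat r})\le CN\Delta\|\hat r-\tilde z\|^2\to0 .
\]
Also, $q_{\tilde z}$ is exactly the posterior of $\xi$ given $z=\tilde z$. By symmetry, it remains to prove that the balanced labelings other than the $K!$ relabelings of $\tilde z$ have total weight $o(p(x,\tilde z))$.

Let $\rho<1/R$ be a small constant. Suppose that a balanced $z$ differs from $\tilde z$ at $a$ points, where $1\le a\le\rho N$. Taylor's formula, with \eqref{margin}, \eqref{entries} and \eqref{compare}, gives
\[
\log\frac{p(x,z)}{p(x,\tilde z)}\le-c_0\Delta a+C\Delta\frac{a^2}N+C\eps\Delta a\le-\frac{c_0}2\Delta a .
\]
There are at most $(NK)^a$ such labelings. Since $\Delta\gg\log N$, their total relative weight over all $a$ is $o(1)$. The same holds around each relabeling of $\tilde z$.

Suppose instead that $z$ differs from every relabeling at more than $\rho N$ points. In each component choose a most frequent class, and let $\vartheta N$ be the number of points that are not in the chosen class of their component. If $\vartheta\le\rho$, then every class is chosen by some component, since $\rho<1/R$. The choice is then a bijection, and $z$ is within $\rho N$ points of a relabeling. So $\vartheta>\rho$.

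By \eqref{indep}, for each $k$ at most one class has $D(S_l\|\mathfrak M_k(A(z)))<c\Delta$. Hence $\hat\Phi(A(z))\ge c\Delta\vartheta$, while $\hat\Phi(A(\tilde z))=0$. By \eqref{energy}, $p(x,z)\le e^{-cN\Delta}p(x,\tilde z)$. There are at most $K^N$ labelings and $\Delta\to\infty$, which completes the proof.
\end{proof}

\section{Conclusion}

Under Conditions $\mathbf A$ and $\mathbf B$, the GMM has two temperature scales. The scale $\tau=1+P^2/N$ measures how well a component can fit the noise in its own points, and the scale $\Delta$ measures the differences between the true classes. A temperature between them suppresses the first effect and keeps the second. At temperatures of order $\Delta$ the model reduces to a Curie--Weiss type system on Markov matrices, as anticipated in \cite{BS}. Throughout the range of Theorem \ref{C}, tempered MFVBI leads from random partitions to the posterior on balanced labelings.

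Several questions remain. We have not treated means at unbounded Mahalanobis distance, affinely dependent covariances, or temperatures between $\tau/\log N$ and $\tau$. For $K\ge3$ our guarantee is for repeated two-component fits, and we make no claim about a single randomly started fit with $K$ components. Theorem \ref{B}(iv) concerns the number of local minima and the start from a random partition. It does not exclude that untempered MFVBI succeeds from other starts.

\appendix
\section*{Appendix}
\section{Regularity of Gaussian Samples}

We use the following result \cite[Theorem 1]{ALPT}. Let $X_1,\dots,X_{N'}$ be independent random vectors in $\mathbb R^q$, with $q\le N'$, and let $a\ge1$. Suppose that $\mathbb E\exp(|X_n\cdot\theta|/a)\le2$ for all $n$ and all unit vectors $\theta$, and that $\mathbb P(\max_n|X_n|>a(qN')^{1/4})\le e^{-\sqrt q}$. Then, with probability at least $1-2e^{-c\sqrt q}$,
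\[
\sup_{|\theta|=1}\Big|\frac1{N'}\sum_n\big((X_n\cdot\theta)^2-\mathbb E(X_n\cdot\theta)^2\big)\Big|\le Ca^2\sqrt{q/N'} .
\]

\begin{proof}[Proof of Lemma \ref{reg}]
Take $X_n=y_ny_n^T-S_{\ell(n)}$, $q=d^2$ and $N'=\max\{N,d^2\}$, adding independent points from the first class if necessary. The first hypothesis holds with $a=O(1)$, by \eqref{HW}. For the second, apply \eqref{HW} with $\Theta=I$ and $t=d+\log(4N')$. Outside an event of probability $e^{-d}$,
\[
\max_n\|X_n\|_F\le C(d+\log N')\le C(d^2N')^{1/4}.
\]
So w.h.p.\ $\sum_{n\le N}(\tr X_n\Theta)^2\le CN'\le CN\tau$ for all $\Theta$ with $\|\Theta\|_F=1$. By duality this is \eqref{E1}.

The upper bound in \eqref{E2} follows from the representation $y_n=a+B\zeta$ and the standard bound $C\sqrt N$ for the operator norm of an $N\times P$ Gaussian matrix \cite[Theorem 4.4.5]{V}.

For the lower bound, let $\theta$ be a unit vector. The variable $\theta\cdot y_n$ is Gaussian, possibly degenerate, with second moment at least $1/R$. Either its variance or its squared mean is at least $1/(2R)$. So there is a constant $c_2>0$ with $\mathbb P(|\theta\cdot y_n|\le c_2)\le\delta^2/4$ for all $\theta$ and $n$. Slabs in $\mathbb R^d$ have VC dimension $O(d)=o(N)$. Apply the uniform law of large numbers \cite[Theorem 8.3.23]{V} within each class. W.h.p., for every $\theta$, at most $\delta^2N/2$ points satisfy $|\theta\cdot y_n|\le c_2$. Then $\sum_nu_n(\theta\cdot y_n)^2\ge c_2^2\delta^2N/2$ whenever $N_u\ge\delta^2N$.
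\end{proof}

\end{document}
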